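# Theory Revision with Queries: Every Boolean Function Has a Circuit That Is Easy to Check for Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An acyclic theory with hidden variables and negation can be viewed as a circuit of AND, OR and NOT gates. Deleting a rule or an antecedent then fixes a wire to a constant. Before revising such a theory, one would like to know whether it needs revision. We show that every Boolean function of $n$ variables has a circuit for which $n^{O(1)}$ membership queries, chosen in advance, decide this, provided that the target arises from that circuit by deletions. The number of deletions is unrestricted. The circuit has no additional inputs or outputs, and its size is within a factor $n^{O(1)}$ of the minimum.

In the language of switching theory, every function has a circuit with a complete fault detection test of polynomial length for arbitrary multiple stuck-at faults. The best earlier bound known to us is $O(2^n/\sqrt{\log n})$. Our result is an existence theorem. It gives $O(n^{79})$ queries for all functions and $O(n^2)$ for almost all. We also show that it fails for formulas, and that it cannot be extended from detecting deletions to identifying the target.

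## 1 Introduction

Suppose that we hold a theory, and suspect that the truth is obtained from it by deleting some of its rules and conditions. An expert will classify any instance that we present, that is, will answer *membership queries* [1]. How many answers do we need before we can trust the theory?

This question comes first in the revision model of Goldsmith, Sloan, Szörényi and Turán [8]. There it can be settled by an *equivalence query*, which asks the expert either to approve the whole theory or to produce a counterexample. An expert who can only classify instances must instead be given a *test*: a set of instances that exposes every incorrect way of deleting.

Goldsmith et al. point out that revision attaches a learning problem to each single representation of a concept. They suggest that this might give a meaning to the intuition that some concepts are hard and others easy. To call a concept hard, however, one should know that a better representation cannot remove the difficulty. They also observe that the tractable cases of revision and of fault testing are both connected with read-once formulas. This leads to our question. Is there a concept that is hard to check in every representation?

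One would expect almost every concept to be of this kind. Almost every function needs exponentially many wires, any subset of them may be deleted, and one deletion can mask another. Any machinery that we add to detect deletions can be deleted too. Nevertheless, when hidden variables and negation are available, no such concept exists.

### 1.1 Specific syntactic forms

Our theories are the acyclic rule sets of Koppel, Feldman and Segre [12]. These extend the monotone circuit model of [8, Section 3] by allowing negated antecedents. An AND gate is a rule with two antecedents, an OR gate is a pair of rules with the same head, and a NOT gate is a rule with one negated antecedent. Every deletion of a rule or an antecedent amounts to fixing a wire.

The main result, Theorem 13, says that a function of $n$ variables with a circuit of size $s$ also has a circuit of size $O(n^{78}(s+n))$ with a test of size $O(n^{79})$. The test concerns deletions from the new circuit. We give no efficient procedure for finding it. Unless P = NP there is none, since a test for a nonconstant function must contain a satisfying assignment.

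Shared hidden variables are essential. For almost every function, all formulas need exponentially large tests (Proposition 15), while some circuit has a test of size $O(n^2)$ (Corollary 14).

### 1.2 Overview of this Paper

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 solves an easier problem, in which additional inputs and an additional output are allowed. Section 5 finds, inside any sufficiently complicated function, a structure that can take their place. Section 6 proves the main theorem, and Section 7 gives the lower bounds.

## 2 Previous Work

Revision algorithms with equivalence and membership queries are given for Horn, read-once and parity formulas in [8], and for further classes of Horn formulas in [7]. Our tests are teaching sets, in the sense of Goldman and Kearns [6], for the initial theory within the class of its revisions.

In switching theory a fixed wire is a *stuck-at fault*, and a test for all sets of such faults is a *complete fault detection test*. The study of shortest tests goes back to Chegis and Yablonskii [5]. For AND, OR and NOT gates, with faults of both kinds at gate inputs, Red'kin [17] showed that every function has a circuit with a complete test of length $O(2^n/\sqrt{\log n})$. For faults at gate outputs only, he obtained $O(2^{n/2})$ [16]. We know of no subexponential bound for either problem over this basis, and Theorem 13 covers both. (We have not rechecked these two bounds in the Russian originals, and our proofs do not use them.)

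Short tests are known in other settings. These include single faults [15, 20], faults of one kind at gate outputs [14], and faults at the outputs of specially chosen gates [19]. Another line of work adds inputs and outputs to the circuit [10, 21]. The recent compilers of Baig et al. [3, 4] do this, and they handle inverted wires as well as fixed ones.

We borrow the insertion of control gates (Lemma 3), and the idea of compressing many observed values into few (Lemma 4), from this second line of work. Lemma 2 is the classical argument for two-level circuits [11]. The counting in Lemma 6 uses the order shattering of Anstee, Rónyai and Sali [2]. The main new step is to make a circuit test itself through the inputs and the single output of an arbitrary prescribed function.

## 3 Preliminaries

A *circuit* has AND and OR gates with two inputs, and NOT gates. Its *size* is its number of gates. A *wire* is a single connection into a gate, or the output connection of the whole circuit. A *formula* is a circuit in which each gate feeds one wire. Throughout, $f$ is a nonconstant function of $x_1,\dots,x_n$, and $n\ge2$. A function is *binate* in a variable if it is neither nondecreasing nor nonincreasing in it.

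### 3.1 Theory Revision Definitions

**Definition 1** A *revision* of a circuit $C$ is obtained by fixing any set of its wires to constants. A set $T$ of inputs is a *test* for $C$ if every revision that agrees with $C$ on $T$ agrees with $C$ everywhere.

Different wires leaving the same gate or variable are fixed independently. A stuck gate output or a stuck variable is the special case in which all of them receive the same constant. A gate of a revision is *right* on an input if it has the same value as in $C$.

We use constants freely in constructions. They can be propagated away at the end, and a test remains valid, because each revision of the simplified circuit is equivalent to a revision of the original.

The formulas that we build have negations only at their leaves, and each negated leaf has its own NOT gate. Fixing an inner wire of such a formula has the same effect at the root as fixing all leaves below it to that constant. We therefore describe its revisions as fixing leaves. If no leaf is fixed in this sense, then no wire is fixed. We always implement $u\oplus v$ as $(u\wedge\neg v)\vee(\neg u\wedge v)$.

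A set of inputs *exercises* a gate if the gate receives $0$ and $1$ (for NOT), or $11,01,10$ (for AND), or $00,01,10$ (for OR). If a gate and its predecessors are right on a set that exercises it, then no wire into the gate is fixed.

**Lemma 2** *Let $F=\bigvee_t\bigl(U_t\wedge\bigwedge_{h\in J_t}h\bigr)$, where the $U_t$ and the factors $h$ are arbitrary Boolean functions. Suppose that deleting any one term, or any one factor $h$ of a term, changes $F$. Then there is a set of at most $\sum_t(|J_t|+1)$ inputs that detects every nonempty set of such deletions.*

**Proof.** Take one witness for each single deletion. If a surviving term has lost a factor, then it is true at the witness for that factor, where $F=0$. Otherwise only whole terms have been deleted. At the witness for one of them, $F=1$ and all other terms are false. □

## 4 Checking with Additional Inputs

Let $D$ be a circuit without constants, with any number of outputs, all read at gates. Its *scan version* $D^{\rm sc}$ has five new inputs $\alpha_1,\alpha_2,\beta_0,\beta_1,\beta_2$, called its *controls*. A wire of $D$ that carries $u$ to the $k$th input of a gate is replaced by four gates computing
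$$\bigl(((u\wedge\alpha_1)\vee\beta_0)\wedge\alpha_2\bigr)\vee\beta_k .$$
In the *normal setting*, $\alpha_1=\alpha_2=1$ and all $\beta_i=0$, and $D^{\rm sc}$ computes the same functions as $D$. The 16 settings with $\alpha_1\ne\alpha_2$ are the *scan settings*. In a scan setting the outputs do not depend on the inputs of $D$.

**Lemma 3** *Suppose that, in some set of assignments, each input of $D$ takes both values together with each scan setting. Then this set exercises every gate of $D^{\rm sc}$.*

**Proof.** If $\alpha_2=0$, or if $\alpha_1=\beta_0=0$, then the $k$th input of every gate of $D$ receives $\beta_k$. So these gates are exercised. It also follows that every source $u$ takes the value 1 with $\alpha_1=0$, and takes both values with $\alpha_1=1$ and either value of $\beta_0$. This exercises the first two of the four new gates.

When $\alpha_1=0$, the third gate receives $(\beta_0,1)$ and the fourth receives $(\beta_0,\beta_k)$. When $\alpha_2=0$ and $\beta_0=1$, the third receives $(1,0)$. □

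**Lemma 4** *If $D$ has size $s\geq 2$, then $D^{\rm sc}$ can be extended to a circuit of size $O(s)$, with $O(\log s)$ more inputs and one more output, for which there are $O(\log s)$ assignments with the following property. If the new output of a revision is right on these assignments, then no wire into a gate of $D^{\rm sc}$ is fixed.*

We call the extended circuit a *box* for $D$, the new output its *check output*, and these assignments its *check inputs*.

**Proof.** A *pattern* is a scan setting together with the all-0 or the all-1 input to $D$. Group the gates of $D^{\rm sc}$ by their values on the 32 patterns. There is a bounded number of groups. Give each group a new input $\gamma$, and compute $g\oplus\gamma$ for every gate $g$ in that group. For each pattern and each $b\in\{0,1\}$, the inputs $\gamma$ can be set so that all these sums equal $b$.

Place the sums, with repetitions if necessary, at the leaves of a complete binary tree of depth $O(\log s)$. Level $i$ has three new inputs $p_i,q_i,\mu_i$. A node of level $i$ that receives $u,v$ from its children computes
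$$\mathrm{MAJ}(u\vee p_i,\ v\vee q_i,\ \mu_i).$$
Say that the level is *in position $b$* if $p_i=q_i=0$ and $\mu_i=1-b$. Its nodes then output $b$ exactly when both received values are $b$. There are two kinds of check inputs, and on each the root should output $b$.

1. For each level $i$ and each setting of $p_i,q_i,\mu_i$, let $b=\mathrm{MAJ}(p_i,q_i,\mu_i)$. Put the levels nearer the root in position $b$, and set the three new inputs of each lower level to 0. Use one fixed pattern, with all sums equal to 0.
2. For each pattern and each $b$, put all levels in position $b$ and make all sums equal to $b$.

Consider a revision whose root is right on these inputs. We show, from the root down, that each node computes its intended function of $p_i,q_i,\mu_i$ and the values it receives.

Suppose that this holds above level $i$, and consider the eight inputs of the first kind for level $i$. Every wire leaving level $i$ carries $b$. Since $b$ takes both values, these wires are not fixed, and each node of the level outputs $\mathrm{MAJ}(p_i,q_i,\mu_i)$. The values $u,v$ that it receives are the same on all eight inputs. Its output depends on $p_i$, so the wire from $p_i$ is not fixed and $u=0$. The same holds for $q_i$ and $v$. Its majority subcircuit is therefore correct on all eight arguments, which completes the induction.

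Inputs of the second kind now show that each sum $g\oplus\gamma$ is right on every pattern, for both values of $\gamma$. By Lemma 3 the sum increases in $\gamma$ on some pattern and decreases on another. So neither of its leaves $\gamma,\neg\gamma$ is fixed. With $\gamma=0$ it then outputs the value of its leaf $g$. This value is the correct one and is not constant, so the leaf is not fixed and $g$ is right on every pattern. The patterns exercise all gates of $D^{\rm sc}$, and the lemma follows. □

## 5 Frames and Hosts

### 5.1 Sensitization

We next build the part of the circuit nearest to the output. It can be checked without knowing anything about the part below it.

Define decision trees $\Delta_0,\dots,\Delta_n$. The tree $\Delta_0$ is a single leaf. To obtain $\Delta_j$, split on $x_j$ every leaf of $\Delta_{j-1}$ whose subfunction of $f$ is binate in $x_j$. At every other leaf, call $x_j$ *free*, and choose a literal of $x_j$ in which the subfunction is nondecreasing. Descendants inherit this choice.

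Fix $j$ and put $W=\{x_{j+1},\dots,x_n\}$. At a leaf $\lambda$ of $\Delta_j$, identify an assignment to the free variables with the set $S$ of chosen literals that it makes true. Write the subfunction as $f_\lambda(S,w)$, where $w$ is an assignment to $W$. It is monotone in $S$.

The pair $(\lambda,S)$ is a *port* if, for some $w$, the set $S$ is minimal with $f_\lambda(S,w)=1$. Let $N_j\le 2^n$ be the number of ports. Both children of a binate node are nonconstant, so every leaf has a port.

The *frame* $\Phi_j$ is a formula that follows $\Delta_j$. A node that splits on $y$ becomes $(y\wedge\Phi')\vee(\neg y\wedge\Phi'')$, where $\Phi',\Phi''$ are the formulas of its children. A leaf $\lambda$ becomes
$$\bigvee_{(\lambda,S)\text{ a port}}\Bigl(P_{\lambda,S}\wedge\bigwedge_{\ell\in S}\ell\Bigr).$$
With $P_{\lambda,S}(w)=f_\lambda(S,w)$, the frame computes $f$.

**Lemma 5** *There is a set of inputs, with four for each inner node of $\Delta_j$ and $|S|+1$ for each port, for which the following holds. Take any revision of $\Phi_j$, with arbitrary functions $\tilde P_{\lambda,S}$ of $W$ arriving at its ports. If the result agrees with $f$ on this set, then:*

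a) *No literal of the frame is fixed.*

b) *If $S$ is minimal with $f_\lambda(S,w)=1$, then agreement on $|S|+1$ further inputs forces $\tilde P_{\lambda,S}(w)=1$. If $(\lambda,S)$ is a port and $f_\lambda(S,w)=0$, then agreement on one further input forces $\tilde P_{\lambda,S}(w)=0$.*

A fixed port leaf is treated here as a constant function $\tilde P_{\lambda,S}$.

**Proof.** For a node that splits on $y$, take two pairs of inputs that reach it and differ only in $y$, one on which $f$ increases and one on which it decreases. Suppose that the literals of its ancestors are not fixed. On these inputs the output is then the value of the node. Nothing below the node reads $y$. If the literal $y$ were fixed, this value could not increase, and if $\neg y$ were fixed, it could not decrease. By induction, no literal at an inner node is fixed.

For each port $(\lambda,S)$, choose a $w$ for which $S$ is minimal. Take the inputs at $\lambda$ given by $(S,w)$ and by $(S\setminus\{\ell\},w)$ for $\ell\in S$. The revised formula of $\lambda$ is monotone, so $S$ is one of its minimal true sets at $w$. Hence $S$ is the set of unfixed literals of some term that has no literal fixed to 0.

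There are as many terms as sets $S$, so this matches terms with sets bijectively. No term gains literals. Comparing the total number of literals shows that none loses any. This proves (a).

The output at $(S,w)$ is now the disjunction of $\tilde P_{\lambda,S'}(w)$ over the ports with $S'\subseteq S$. Part (b) follows by using $(S,w)$ and, for the first assertion, its $|S|$ lower neighbors. □

An *edge in direction $v$* is a pair of assignments to $W$ that differ only in $v$. The port $(\lambda,S)$ *owns* the edge $\{w,w'\}$ if, for one ordering of the pair, $S$ is minimal with $f_\lambda(S,w)=1$ and $f_\lambda(S,w')=0$. By Lemma 5, a further $|S|+2$ inputs force the value arriving at the port to change across the edge. We call these the *inputs of the edge*.

Suppose that $f_\lambda(S,w)=1$ and $f_\lambda(S,w')=0$ for any set $S$. Then some port of $\lambda$ owns the edge $\{w,w'\}$: shrink $S$ to a minimal true set at $w$ and use monotonicity.

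### 5.2 Finding many ports that own many edges

**Lemma 6** *Let $K,R\ge2$, and put $M=2Rn^{18}+1$ and $L=2KMn^{18}$. If $N_n\ge L^2$, then there are an index $j$ with $N_j<L^2$, a set $V=\{r_1,\dots,r_{16},z\}\subseteq W$ of 17 variables, and $K$ disjoint sets of ports of $\Phi_j$. The ports in each of these sets own, between them:*

a) *for each $i\le16$ and each assignment to $r_1,\dots,r_{i-1}$, an edge in direction $r_i$ consistent with that assignment;*

b) *for each assignment $a$ to $r_1,\dots,r_{16}$, a collection of $R$ edges in direction $z$ consistent with $a$. Any two of them differ in a variable of $W\setminus V$ on which $f$ restricted by $a$ depends.*

We call these $K$ sets *hosts*.

**Proof.** Let $k$ be least with $N_k\ge L^2$. If $\Delta_k$ has at least $L$ leaves, put $\Gamma=\Delta_k$. Otherwise some leaf $\lambda^*$ of $\Delta_k$ has at least $L$ ports. In that case form $\Gamma$ by recursively splitting the family of their sets $S$ on the first variable on which its members disagree.

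In either case $\Gamma$ is a binary tree with at least $L$ leaves. Its labels increase along each path and have indices at most $k$.

Attach to each inner node, with label $v$, a pair of inputs that differ only in $v$, have different values of $f$, and agree with the branches leading to the node. In the first case such a pair exists because the subfunction is binate. In the second case take a set $S$ below the node that contains the literal of $v$. Take an input at $\lambda^*$ where $S$ is a minimal true set, and switch that literal off.

We use two counting facts about binary trees with increasing labels.

*(i) If the tree has $A\ge B\ge2$ leaves, then it has at least $A/(2nB)$ disjoint subtrees with at least $B$ leaves each.* Call a node heavy if it has at least $B$ leaves below it. If there are $m$ minimal heavy nodes, then there are at most $mn$ heavy nodes. They have at most $2mn$ light children, whose subtrees cover all leaves. Thus $A\le2mnB$.

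Say that every tree *shatters* the empty tuple. A tree shatters $(v_1,\dots,v_c)$ if it has a node labeled $v_1$ both of whose subtrees shatter $(v_2,\dots,v_c)$.

*(ii) A tree with at least $n^{16}$ leaves shatters a tuple of length 16.* Suppose that the two subtrees of the root shatter the families $\mathcal A$ and $\mathcal B$. The tree then shatters at least $|\mathcal A\cup\mathcal B|+|\mathcal A\cap\mathcal B|$ tuples, the second summand counting tuples that begin with the root's label. By induction it shatters at least as many tuples as it has leaves. Fewer than $n^{16}$ tuples have length below 16, and a prefix of a shattered tuple is shattered.

Now take any subtree of $\Gamma$ with at least $M$ leaves. Some label $z$ occurs at $2Rn^{17}$ or more of its nodes, and these are pairwise incomparable. Apply (i) to the tree formed by these nodes and their least common ancestors. This gives $n^{16}$ disjoint subtrees, each containing $R$ nodes labeled $z$. Apply (ii) to the tree formed by the roots of those subtrees and their least common ancestors. This gives a tuple $(r_1,\dots,r_{16})$.

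The pairs attached to the nodes of this shattering have the directions and values required in (a). Following the branches prescribed by $a$ leads to a subtree with $R$ nodes labeled $z$, whose pairs we use for (b). Two of these pairs differ in the label $u$ of their nodes' least common ancestor. This label lies strictly between $r_{16}$ and $z$. The pair attached to that ancestor shows that $f$ restricted by $a$ depends on $u$.

By (i), $\Gamma$ has $Kn^{17}$ disjoint subtrees with at least $M$ leaves. So $K$ of them give the same tuple $(r_1,\dots,r_{16},z)$. Define $j$ by $r_1=x_{j+1}$. Then $j<k$, and hence $N_j<L^2$. We have $K$ distinct nodes labeled $x_{j+1}$, each with all the required pairs attached at or below it. It remains to find disjoint sets of ports that own their projections to $W$.

If $\Gamma=\Delta_k$, these nodes are distinct leaves of $\Delta_j$. Take all ports of one leaf as a host.

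Otherwise let $\lambda$ be the leaf of $\Delta_j$ on the path to $\lambda^*$. The sets $S$ below one of our nodes have a common restriction $S_0$ to $x_1,\dots,x_j$, and different nodes give different restrictions. In each attached pair, the positive input becomes negative when any literal of $S_0$ is switched off. Thus $(\lambda,S_0)$ is a port and owns the projected edges. Take it as a host. □

## 6 Checking without Additional Inputs

### 6.1 Overview of the construction

Boxes will compute the functions needed at the ports. The difficulty is that their check outputs play no part in computing $f$, so a revision could disconnect them. We must make them necessary.

Suppose that a gate $H$ computes $u\oplus v$. Let one host read $u$ only as $H\oplus v$, and let another read $v$ only as $H\oplus u$. Either host alone would tolerate a simplified $H$. But the edges of the first force $H$ to depend on $u$, and those of the second force it to depend on $v$. In this way we verify entire parity formulas. Their inner gates then let us observe any other gate, at the cost of a constant number of hosts.

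There are enough hosts to observe $O(n^2)$ gates individually. These gates supply the boxes with their check inputs, and the boxes verify everything else. Some duplication is needed. One copy of a component must do the computing while another is being checked, and a host that reads a variable through $H$ must have no other access to it.

### 6.2 The circuit

Let $f$ have a circuit of size $s$. We may assume that $s=O(n2^n)$. Each box below then has size $2^{O(n)}$. It therefore has $O(n)$ inputs and at most $R$ check inputs, for some $R=O(n)$ that depends only on $n$. We will use at most $K-4n$ hosts, for some $K=O(n^2)$ that depends only on $n$. Fix these values, and suppose that we have $j$, $V$ and hosts with properties (a) and (b) of Lemma 6.

Put $X=W\setminus V$. A *mode* is an assignment to $r_1,\dots,r_{16}$. Divide these variables into two *banks* of eight. Bank $k$ consists of $o_k,\iota_k,m_k,\eta_k$ and four *scan bits*.

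There are eight *regions*, which are sets of modes. The four *simple* regions are given by the conditions $o_k=b$, and use bank $k$. The four *joint* regions are given by values of both $o_1$ and $o_2$, and use bank 1. When a region is understood we omit the index of its bank. Let $X_\rho$ be the set of variables in $X$ on which $f$ restricted to the region $\rho$ depends. It is nonempty by Lemma 6(b).

For each joint region $\rho$ and each $x\in X_\rho$, choose an edge in direction $x$, with mode in $\rho$, and a port that owns it. Call these edges and ports *reserved*. Discard the at most $4n$ hosts that contain reserved ports.

**Modules.** Each region $\rho$ has a *module*. Let $\omega$ be the indicator of $\rho$. The module is *open* when $\omega=1$ and *closed* otherwise. It has the following parts.

1. *Controls.* From the scan bits $\sigma,\sigma_0,\sigma_1,\sigma_2$, compute
$$\alpha_1=\omega\vee\sigma,\qquad \alpha_2=\omega\vee\neg\sigma,\qquad \beta_i=\neg\omega\wedge\sigma_i .$$
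These form the normal setting when the module is open. They range over the scan settings when it is closed.

2. *Taps, if $\rho$ is simple.* For each $x\in X_\rho$, the *tap* is the formula $(\ell\wedge\omega)\vee\kappa$. Here $\ell$ is a literal of $x$, and $\kappa=\iota\wedge\neg\omega$ is computed outside the tap. If $\ell=\neg x$, follow the tap by a NOT gate. Call the result $x^\rho$. It equals $x$ when the module is open, and is a literal of $\iota$ when the module is closed.

3. *Comparisons, if $\rho$ is joint.* Write $\rho=\rho_1\cap\rho_2$ with $\rho_1,\rho_2$ simple. For each $x\in X_\rho\subseteq X_{\rho_1}\cap X_{\rho_2}$, compute $\delta_{\rho,x}=x^{\rho_1}\oplus x^{\rho_2}$. Let $x^\rho$ be either the AND or the OR of $x^{\rho_1}$ and $x^{\rho_2}$.

4. *Two boxes.* Let $D_\rho$ compute $f_\lambda(S,a,\cdot)$, as a function of $X_\rho$, for every port $(\lambda,S)$ and every assignment $a$ to $V$ with mode in $\rho$. It has size $O(N_j(s+n))$, with constants built from one of its variables. Take two copies $B_{\rho,0},B_{\rho,1}$ of a box for $D_\rho$.

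5. *A preprocessor.* Take a circuit that reads $m$, $\eta$ and the $x^\rho$, and supplies all inputs of both boxes. If $m=b$, it gives $B_{\rho,b}$ the values $x^\rho$, the normal setting, and zeros elsewhere. If $m\ne b$, it gives $B_{\rho,b}$ a check input whose correct check output is $\eta$. It selects this input by looking up the values $x^\rho$ in a table with $R$ entries and a default. This circuit has size $O(Rn)$, and we may take it to have no constants and all outputs at gates. The *preprocessor* is its scan version, driven by the controls in part 1.

The literals $\ell$, the choices between AND and OR, and the tables are specified below.

Call the gates of the modules outside the boxes *auxiliary*. There are $O(n^2)$ of them. A mode is *quiet* for an auxiliary gate if every tap leading to that gate belongs to a closed module. For the output gate of a tap, this includes the tap itself. In a quiet mode the value of a gate outside the taps, or of a tap output, is determined by the mode.

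**Proposition 7** *Every auxiliary gate outside the taps is exercised by its quiet modes.*

**Proof.** The gates that compute $\omega$, $\kappa$ and the controls compute read-once formulas in the mode variables. A NOT gate following a tap receives $\iota$ when the module is closed. In part 3, close both simple modules. Then $x^{\rho_1}$ and $x^{\rho_2}$ are literals of the independent variables $\iota_1$ and $\iota_2$.

For a preprocessor, close its simple module, or both of its simple modules if it is joint. Each of its inputs then takes both values with every scan setting, so Lemma 3 applies. □

**Observers.** Let $g$ be a gate of a module. Let $A_0,A_1$ be disjoint nonempty sets of modes such that $g=b$ whenever the mode is in $A_b$. Let $\pi$ be the parity of $V$. An *observer* for $g$ consists of three formulas.

The first is the full CNF of $\pi$. It is bracketed so that one gate $t_1$ computes the conjunction of the clauses that exclude assignments with mode outside $A_0$. The second is the full DNF of $\pi$. It is bracketed so that one gate $t_0$ computes the disjunction of the terms with mode outside $A_1$. The third is
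$$H=(g\wedge t_1)\vee t_0 .$$
The following table shows that $H=\pi$.

| Mode | $g$ | $t_1$ | $t_0$ |
|---|---|---|---|
| in $A_1$ | $1$ | $\pi$ | $0$ |
| in $A_0$ | $0$ | $1$ | $\pi$ |
| other | arbitrary | $\pi$ | $\pi$ |

An observer takes 35 hosts of its own. Each is assigned one of the three formulas and a variable of $V$, called its *probe*. The CNF gets 17 hosts, one for each probe, and so does the DNF. The formula $H$ gets one host, with probe $z$. The edges of this last host given by Lemma 6(b) are the *edges of the observer*.

We attach observers to two kinds of gates.

- Each tap output, and each auxiliary gate outside the taps, gets an observer. Here $A_b$ is the set of quiet modes in which the gate equals $b$. For the output gate of $\delta_{\rho,x}$ we also put all modes of $\rho$ into $A_0$.
- The check output of each $B_{\rho,b}$ gets an observer. Here $A_c$ is the set of modes in $\rho$ with $m\ne b$ and $\eta=c$.

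All these sets are nonempty. There are $O(n^2)$ observers, which justifies the choice of $K$.

**The remaining choices.** First assign hosts to the observers of the taps, of the $\delta_{\rho,x}$ and of the check outputs. Then make the following choices, and afterwards assign hosts to the other observers.

- For a tap, pick an edge of its observer on which the module is closed and $\iota=0$. Let $\ell$ be the literal of $x$ that is true on this edge.
- For $x^\rho$ with $\rho$ joint, pick an edge of the observer of $\delta_{\rho,x}$ with mode in $\rho$. Use AND if $x=0$ on this edge, and OR otherwise.
- For each box and each $c\in\{0,1\}$, pick a mode in the set $A_c$ of its observer. The $R$ edges of the observer in this mode have distinct restrictions to $X_\rho$, by Lemma 6(b). Let the table map these restrictions onto the check inputs with check output $c$. Use any such check input as the default.

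**The ports.** Compute the function at each port by the DNF formula
$$P_{\lambda,S}=\bigvee_{a\in\{0,1\}^V}\Bigl(f_\lambda(S,a,\cdot)\wedge\bigwedge_{v\in V}[v=a_v]\Bigr).$$
The first factor is read from the box $B_{\rho,m(a)}$, for a region $\rho$ containing the mode of $a$. If the port is in a host whose probe belongs to one bank, take the simple region of the *other* bank. For every other port take the joint region.

In a host with probe $v$, replace the literal $[v=a_v]$ by the output of the formula assigned to that host if $\pi(a)=1$, and by its negation otherwise. The term is unchanged as a function. No module reads $z$, and a simple module reads only its own bank and $X$. Hence:

> (∗) Every path from the probe of a host to one of its ports passes through the output of the formula assigned to that host.

Connect the ports to $\Phi_j$. Their circuits read only $W$, and the whole circuit computes $f$. Distributing the literals of the frame puts its output in the form of Lemma 2. Each $U_t$ is a conjunction of frame literals, and $J_t$ is the set of factors in one term at a port. Delete terms and factors at the ports, one at a time, for as long as this preserves $f$. Property (∗) is preserved, and each port keeps a term by Lemma 5(b). Call the result $C$.

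The set $T$ consists of the inputs of Lemma 5, the inputs of all host edges and reserved edges, and the witnesses of Lemma 2.

### 6.3 Correctness

Fix a revision of $C$ that agrees with $f$ on $T$. By Lemma 5, no literal of the frame is fixed, and the value arriving at a port changes across each of its chosen edges. By (∗), the output of the formula assigned to a host changes across that host's edges in the direction of its probe. These conclusions hold whatever has happened in the modules.

**Lemma 8** *No wire of an observer is fixed. The observed gate has value $b$ on every edge of its observer whose mode is in $A_b$.*

**Proof.** The revised CNF is a function of $V$. From each of its 17 hosts take the edges in the direction of the probe, and project them to $\{0,1\}^V$. The projections connect this cube. Indeed, the edges in direction $z$ connect the two points of each mode, and the edges in direction $r_i$ join the two halves of each subcube that fixes $r_1,\dots,r_{i-1}$.

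The revised CNF changes across all these edges, so it computes $\pi$ or $\neg\pi$. A CNF for either function needs $2^{16}$ clauses and cannot contain a shortened clause. Thus no leaf is fixed. The same argument applies to the DNF. In particular $t_1$ and $t_0$ are right everywhere.

The gate $g$ does not read $z$, so it is constant on each edge of the observer, whereas $H$ changes. On an edge with mode in $A_1$, only $t_1$ can cause this change. So the leaf $t_1$ of $H$ is not fixed, and the leaf $g$ carries 1. On an edge with mode in $A_0$, we have $t_1=1$. So the leaf $t_0$ is not fixed, and the leaf $g$ carries 0. Since the leaf $g$ carries both values, it is not fixed either. □

Call a tap *frozen* if it computes its intended function with a constant in place of $\ell$. A frozen tap is right whenever its module is closed.

**Lemma 9** *No wire into an auxiliary gate outside the taps is fixed. Each tap is either right everywhere or frozen.*

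**Proof.** Proceed in topological order, treating each tap as a unit. Consider a gate outside the taps. By induction its predecessors are right on all inputs whose mode is quiet for it. By Lemma 8, the gate is right on at least one input in each such mode. Proposition 7 shows that these inputs exercise it, so no wire into it is fixed.

For a tap, $\omega$ and $\kappa$ are right by induction. On the edge used to choose $\ell$, we have $\ell=1$ and $\omega=\kappa=0$, and the tap outputs 0. Its revised conjunction therefore vanishes whenever $\omega=0$. So this conjunction is $\ell\wedge\omega$, $\omega$ or 0. On an edge with $\omega=0$ and $\iota=1$ the tap outputs 1. Hence its leaf $\kappa$ carries both values and is not fixed. □

**Lemma 10** *No tap is frozen.*

**Proof.** Suppose that the tap for $x$ in a simple region is frozen. Since $f$ depends on $x$ in that region, the region contains a joint region $\rho=\rho_1\cap\rho_2$ with $x\in X_\rho$.

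We claim that $x^\rho$ is constant on $\rho$. This is clear if both taps are frozen. Otherwise consider the edge used to choose between AND and OR, and let $\varepsilon$ be the value of $x$ on it. Lemma 8 gives $\delta_{\rho,x}=0$ there, and by Lemma 9 the comparison is computed correctly. So the frozen one of $x^{\rho_1},x^{\rho_2}$ equals $\varepsilon$ throughout $\rho$. The gate was chosen so that one input equal to $\varepsilon$ determines its output. This proves the claim.

Now take the reserved edge for $\rho$ and $x$. Its port reads only variables of $V$ and outputs of boxes in joint modules. Three of these modules are closed on the edge. By Lemma 9 their preprocessors are intact and in scan settings, so their outputs do not depend on $X$. The fourth preprocessor receives $x$ only through $x^\rho$, which is constant. Thus every joint box receives the same input at both ends of the edge. The value at the port does not change, a contradiction. □

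**Lemma 11** *In each box, the outputs of $D_\rho^{\rm sc}$ are right everywhere, and the check output is right on all check inputs.*

**Proof.** By Lemmas 9 and 10, the preprocessors are right everywhere. By the choice of the tables, the box receives each of its check inputs on some edge of its observer. Lemma 8 says that its check output is right there. Apply Lemma 4. □

**Lemma 12** *The set $T$ is a test for $C$.*

**Proof.** Every observer formula still computes $\pi$. For the CNFs and DNFs this is Lemma 8. For $H$, it suffices that the observed gate be right on $A_0\cup A_1$. Observed auxiliary gates are right everywhere. In the modes where a check output is observed, its box receives a check input, so Lemma 11 applies.

Consequently every gate that supplies a factor to a port computes its original function. No literal of the frame is fixed. The only remaining effect of the revision is to delete terms and factors at the ports. By Lemma 2, agreement on $T$ rules out every such deletion. The revision computes $f$. □

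**Theorem 13** *Every Boolean function of $n$ variables that has a circuit of size $s$ has a circuit of size $O(n^{78}(s+n))$, with the same inputs and one output, that has a test of size $O(n^{79})$.*

**Proof.** Constant functions and $n=1$ are trivial. With $R=O(n)$ and $K=O(n^2)$, Lemma 6 has $L=O(n^{39})$.

If $N_n<L^2$, use $\Phi_n$ with the constant 1 at every port. Parts (a) and (b) of Lemma 5 give a test of size $O(nL^2)$, and the circuit has size $O(nL^2)$.

Otherwise use $C$ and $T$. The frame and the witnesses of Lemma 2 contribute $O(nN_j)$ inputs, and the edges contribute $O(KRn)$. The frame, boxes and ports have total size $O(N_j(s+n))$, and the remaining parts have size $O(n^2)$. Since $N_j<L^2=O(n^{78})$, both bounds follow. □

The large exponent comes from the search for hosts. A typical function needs no search.

**Corollary 14** *All but an $o(1)$ fraction of the Boolean functions of $n$ variables have a circuit, with no additional inputs or outputs, that has a test of size $O(n^2)$.*

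**Proof.** Choose $f$ at random. Put $j=\lceil\log_2K\rceil$, and let $V$ consist of the next 17 variables. With probability $1-o(1)$, every node of the complete decision tree on $x_1,\dots,x_j$ is binate. With the same probability, every restriction of $f$ that fixes $x_1,\dots,x_{j+16}$ depends on all remaining variables and changes across at least $R$ edges in direction $z$. Indeed, these are polynomially many conditions, each failing with probability at most $\exp(-2^{n-O(\log n)})$.

Then $\Phi_j$ has $O(n^2)$ ports, all with $S=\emptyset$, and each is a host. The frame and the witnesses of Lemma 2 need $O(n^2)$ inputs. Each edge needs two inputs. Only the 16 observers of check outputs use more than one edge per mode, so we keep just $O(n^2)$ edges in all. □

## 7 Lower Bounds

Some polynomial dependence on $n$ is necessary. In any circuit for $x_1\wedge\dots\wedge x_n$, we can fix the output to 0 or any one variable to 1. Each of these revisions is detected by just one input, so every test has at least $n+1$ elements.

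The next proposition shows that Theorem 13 needs shared gates. Its argument is the one behind Hayes's square-root bound for circuits without fan-out [9]. Let $\Lambda(f)$ be the least number of leaves in a formula for $f$.

**Proposition 15** *Every test for a formula computing $f$ has size at least $2\sqrt{\Lambda(f)}$. For almost all $f$ this is $\Omega(2^{n/2}/\sqrt{\log n})$.*

**Proof.** Move the negations to the leaves. Among the revisions that agree with $f$ on the test $T$, take one with the fewest unfixed leaves, and simplify it. It computes $f$, so it has at least $\Lambda(f)$ leaves. Fixing any one leaf to 0 causes an error on some positive $a\in T$, and fixing it to 1 causes an error on some negative $b\in T$.

Suppose that two leaves give the same pair $(a,b)$. Both inputs of their least common ancestor are then 1 on $a$ and 0 on $b$. In both cases, changing either input alone changes the output. Neither AND nor OR behaves in this way. So there are at most $|T|^2/4$ leaves. Finally, $\Lambda(f)=\Omega(2^n/\log n)$ for almost all $f$ [18]. □

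Once a test has shown that revision is needed, equivalence queries may still be indispensable, whichever circuit was chosen. The following is the circuit analogue of a result of Madatyan for contact networks [13].

**Proposition 16** *For every circuit computing the parity of $n$ variables, identifying an arbitrary revision by membership queries alone requires at least $2^{n-1}-1$ queries in the worst case.*

**Proof.** Fix a positive input $a$. At each AND gate that is 0 on $a$, keep one input with value 0 and fix the other to 1. Treat the OR gates that are 1 on $a$ dually. By induction, each revised gate takes its value at $a$ exactly on some subcube containing $a$, and the original gate takes that value throughout the subcube. At the output this subcube must be $\{a\}$.

Thus the revisions include $2^{n-1}$ functions that are each true on one point. A negative answer to a membership query eliminates at most one of them. □

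## 8 Concluding Remarks

For checking a theory against deletions, superpolynomial difficulty belongs to the representation. Every concept can be given a circuit, at polynomial cost in size, for which polynomially many membership queries replace the initial equivalence query. For formulas, and for identifying the target by membership queries, there are concepts that remain hard in every representation.

The true worst-case size of a shortest test lies between $n+1$ and $O(n^{79})$, and we have not tried to optimize the exponent. Our construction negates hidden variables. We do not know whether every monotone function has a monotone circuit with a polynomial test, which is the corresponding question for the Horn theories with hidden variables in [8]. Revision operators that add wires are also not covered by our result.
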